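# How Much Can Nonlinear Local Volt/Var Controllers Gain Over Affine Droop? A Sharp Bound for Elliptical Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the optimality gap of affine droop control can be removed by nonlinear local Volt/Var curves, such as those learned by Yuan, Cavraro, Singh, and Cortés. We assume linearized power flow, a uniform R/X ratio, no binding operating limits, and Gaussian or other elliptical loads. The cost is power losses plus squared voltage deviations at the controlled buses. First, we prove that on every network, slope-restricted curves remove at most the fraction $\varrho^2$ of the gap of the best affine droop. Here $\varrho$ is the best convergence factor that the incremental control rule guarantees for the permitted slopes. Second, we show that the constant is exact: staircase curves approach it on feeders with two inverters. Nonlinear curves can therefore beat affine droop by an arbitrarily large factor, but only as the guaranteed convergence slows down. For loss minimization with nonincreasing curves on a uniform feeder with $C$ inverters and loop gain $\Lambda$, the largest such factor has order $\min\{\Lambda,C\}$ for sinusoidal loads. For Gaussian loads it has the same order up to a logarithm.

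## I. Introduction

Distributed energy resources (DERs) can support a distribution grid by adjusting their reactive power. Most grids have no real-time communication, so each DER follows a curve that maps its own voltage to a setpoint. The traditional choice is a droop line. Recent designs replace the line with a neural network and slow the controller down so that steep curves remain stable. This paper asks how much such designs can gain, however they are trained.

#### Literature Review

The equilibria and stability of local Volt/Var control are well understood under linearized power flow [1]. Droop coefficients [2] and piecewise linear rules [3] can be optimized for a given grid. Yuan, Cavraro, Singh, and Cortés [4] separate the *equilibrium function*, which specifies the operating points, from the incremental rule that reaches them. This lets them use any bounded, Lipschitz, nonincreasing curve, which they fit to solutions of an optimal reactive power flow (ORPF) problem. Later work allows increasing segments [5] and local load measurements [6]. These papers support the benefit of nonlinear curves by simulation. It is also known that local control can fall short of centralized control [7], [8]. To our knowledge, no earlier result determines the largest possible advantage of these curves over affine ones.

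The question has a counterpart in team theory. In a quadratic Gaussian team whose actions do not affect the observations, affine strategies are optimal [9]; see [10] for an approximate non-Gaussian version. Witsenhausen [11] showed that this fails when actions do affect observations. Mitter and Sahai [12] showed that quantizers can then beat affine strategies by an unbounded factor. Lower bounds for such problems can be obtained by giving the agents more information [13]. Volt/Var control differs from these sequential problems, since every action affects every observation through an algebraic loop.

#### Statement of Contributions

Under the assumptions listed in the abstract and stated in Section II, we prove the following.

- Every slope-restricted controller has an optimality gap at least $1-\varrho^2$ times that of an affine controller with the same slope restrictions. For nonincreasing curves with loop gain $\Lambda$, one has $\varrho=\Lambda/(2+\Lambda)$. The topology and the number of DERs play no further role.
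- The constant cannot be improved, for any slope restrictions in our range and any elliptical family. Two DERs suffice to show this.
- For loss minimization with nonincreasing curves, a second bound holds regardless of slope. On a uniform feeder the smaller of the two bounds is attained up to a constant for sinusoidal loads, and up to a logarithm for Gaussian loads.

The lower bound uses ideas from statistical linearization [14], sector transformations [15], rearrangement arguments for monotone nonlinearities [16], and Douglas's factorization [17]. The main step is a reflection argument, which turns the affine part of a nonlinear equilibrium into a controller that is still local. The uniform feeder example adapts the quantization idea of [11], [12].

#### Outline

Section II states the model. Section III gives the lower bounds and Section IV the matching examples. Section V discusses their scope and Section VI concludes. The proofs are in the appendices.

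#### Notation

Boldface letters are vectors and matrices. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\mathbf e\|_{\mathbf W}^2=\mathbf e^\top\mathbf W\mathbf e$. We write $\mathbb E$ for expectation and $x_+=\max\{x,0\}$.

## II. Grid Modeling and Problem Formulation

We use the linearized balanced grid of [4], without shunts, and measure voltages as deviations from 1 p.u. Bus injections $\tilde{\mathbf p},\tilde{\mathbf q}$ produce the voltages $\tilde{\mathbf R}\tilde{\mathbf p}+\tilde{\mathbf X}\tilde{\mathbf q}$. In a radial grid, $\tilde X_{ij}$ is the reactance shared by the paths from the substation to buses $i$ and $j$.

Let $\mathbf v,\mathbf q\in\mathbb R^C$ be the voltages and reactive injections of the $C$ DERs. Then
$$\mathbf v=\mathbf X\mathbf q+\hat{\mathbf v},\tag{1}$$
where $\mathbf X$ is symmetric positive definite and $\hat{\mathbf v}$ is linear in the uncontrolled injections. We make three assumptions throughout.

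- **A1)** The R/X ratio is uniform: $\tilde{\mathbf R}=\mu\tilde{\mathbf X}$ with $\mu>0$.
- **A2)** The loads are *elliptical*: the uncontrolled injections are affine functions of a random vector $\boldsymbol\xi\in\mathbb R^D$, $D\ge2$. The law of $\boldsymbol\xi$ is invariant under orthogonal maps, has identity covariance, and has no atom at the origin.
- **A3)** Voltage and capacity limits are omitted from the ORPF problem, which is exact when they do not bind.

Assumption A2 includes Gaussian loads with any mean and covariance. It also includes *sinusoidal loads*, for which $\boldsymbol\xi$ is uniform on the circle of radius $\sqrt2$. These are profiles with a common period and arbitrary means, amplitudes, and phases.

For a weight $\alpha\ge0$, the ORPF cost is
$$f(\mathbf q)=\mu^{-1}\big(\tilde{\mathbf q}^\top\tilde{\mathbf R}\tilde{\mathbf q}+\tilde{\mathbf p}^\top\tilde{\mathbf R}\tilde{\mathbf p}\big)+\alpha\|\mathbf v\|^2 .$$
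The case $\alpha=0$ is the loss minimization of [4], [5]. The minimizer $\mathbf q^\star$ and its voltage $\mathbf v^\star$ are affine in $\boldsymbol\xi$, and
$$f(\mathbf q)-f(\mathbf q^\star)=\|\mathbf q-\mathbf q^\star\|_{\mathbf W}^2,\qquad \mathbf W=\mathbf X+\alpha\mathbf X^2 .$$

A controller is a family $\boldsymbol\phi=(\phi_n)$ of equilibrium functions, one per DER. It runs the incremental rule of [4],
$$\mathbf q(t+1)=\mathbf q(t)+\epsilon\big(\boldsymbol\phi(\mathbf v(t))-\mathbf q(t)\big).\tag{2}$$
Let $L>0$ and $0\le U\le L$, with $U\|\mathbf X\|<1$. Denote by $\Phi(L,U)$ the controllers that satisfy
$$-L\le\frac{\phi_n(v)-\phi_n(v')}{v-v'}\le U\qquad\text{for all } n \text{ and all } v\ne v'.\tag{3}$$

The controllers of [4] are the bounded members of the classes $\Phi(L,0)$. For these classes we call $\Lambda=\|\mathbf X\|L$ the *loop gain*. The two designs of [5], once solved for $q_n$, belong to $\Phi(L,0)$ and $\Phi(L,L)$ for suitable $L$. Define
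$$A=1+L\|\mathbf X\|,\qquad B=1-U\|\mathbf X\|,\qquad \varrho=\frac{A-B}{A+B}.$$

A standard calculation identifies $\varrho$ as a convergence factor. One step of (2) multiplies the difference of two trajectories by $\mathbf I-\epsilon(\mathbf I+\mathbf M\mathbf X)$, where $\mathbf M$ is diagonal with entries in $[-U,L]$. The spectrum of $\mathbf I+\mathbf X^{1/2}\mathbf M\mathbf X^{1/2}$ lies in $[B,A]$. So for $\epsilon=2/(A+B)$, the rule contracts by $\varrho$ in $\|\cdot\|_{\mathbf X}$. The cases $\mathbf M=L\mathbf I$ and $\mathbf M=-U\mathbf I$ show that no stepsize does better over the whole class.

In particular, each $\hat{\mathbf v}$ gives a unique equilibrium $\mathbf q^\sharp$. The *optimality gap* is
$$J(\boldsymbol\phi)=\mathbb E\|\mathbf q^\sharp-\mathbf q^\star\|_{\mathbf W}^2 .$$
Let $J_{\rm aff}$ be the infimum of $J$ over all affine droop controllers $\mathbf q=\mathbf q_0-\mathbf M\mathbf v$. Here $\mathbf M$ is any diagonal matrix with $\mathbf I+\mathbf M\mathbf X$ invertible, and the lines do not saturate. Our problem is to find how small $J(\boldsymbol\phi)/J_{\rm aff}$ can be.

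## III. Lower Bounds on the Optimality Gap

Our main result holds on every network, radial or meshed.

**Proposition III.1** *(Nonlinear curves remove at most the fraction $\varrho^2$ of the gap):* For every $\boldsymbol\phi\in\Phi(L,U)$ there is an affine $\bar{\boldsymbol\phi}\in\Phi(L,U)$ such that
$$J(\boldsymbol\phi)\ \ge\ (1-\varrho^2)\,J(\bar{\boldsymbol\phi})\ \ge\ (1-\varrho^2)\,J_{\rm aff}.\tag{4}$$
For nonincreasing curves, $1-\varrho^2=4(1+\Lambda)/(2+\Lambda)^2$.

The proof projects $\mathbf q^\sharp$ onto the affine functions of $\boldsymbol\xi$. This does not raise the gap, but the projection is generally not the equilibrium of a local controller. We bound its distance from such an equilibrium by the nonlinear part that was discarded, whose cost $\boldsymbol\phi$ has already paid.

For losses, the bound can be stated in terms of the speed of the individual controller.

**Corollary III.2** *(Speed versus optimality):* Let $\alpha=0$, and let each $\phi_n$ be bounded, Lipschitz, and nonincreasing. Fix a stepsize and $0<\bar\varrho<1$. Suppose that for every $\hat{\mathbf v}\in\mathbb R^C$ there is a constant $c$ such that all trajectories of (2) satisfy $\|\mathbf q(t)-\mathbf q^\sharp\|\le c\,\bar\varrho^{\,t}\|\mathbf q(0)-\mathbf q^\sharp\|$. Then $J(\boldsymbol\phi)\ge(1-\bar\varrho^2)J_{\rm aff}$.

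The bound (4) vanishes as $L\to\infty$. On a fixed network, a second bound takes over.

**Proposition III.3** *(A bound for arbitrarily steep curves):* Let $\alpha=0$ and let $\kappa$ be the condition number of $\mathbf X$. For every $L$ and every $\boldsymbol\phi\in\Phi(L,0)$ there is an affine $\bar{\boldsymbol\phi}\in\Phi(L,0)$ such that
$$J(\boldsymbol\phi)\ge\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2}\,J(\bar{\boldsymbol\phi}).$$

**Remark III.4** *(Other costs):* Suppose the gap is measured with a matrix $\mathbf W'$ satisfying $\mathbf W\preceq\mathbf W'\preceq\gamma\mathbf W$, from a target that is affine in $\boldsymbol\xi$. Then the constant $K$ in the proof of Proposition III.1 is multiplied by $\gamma$, so
$$J(\bar{\boldsymbol\phi})\le\Big(1+\frac{\gamma\varrho^2}{1-\varrho^2}\Big)J(\boldsymbol\phi).$$
This covers radial grids whose R/X ratios differ by at most a factor $\gamma$. For the mean squared setpoint distance ($\mathbf W'=\mathbf I$) and $U=0$, inequality (7) with $s=1$ gives the factor $1+\Lambda^2/4$. We do not claim that these two variants are sharp. •

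**Remark III.5** *(Additional local measurements):* Let $\phi_n$ also depend on a vector $\mathbf z_n$ that is affine in $\boldsymbol\xi$, such as the local load used in [6]. Suppose (3) holds for each fixed $\mathbf z_n$. Then the first inequality of (4) holds with $\bar\phi_n$ affine in $(v_n,\mathbf z_n)$. The required change is given after Lemma A.3. •

## IV. Equilibrium Functions That Attain the Bounds

**Proposition IV.1** *(The constant $1-\varrho^2$ is exact):* Fix the law of $\boldsymbol\xi$, a weight $\alpha\ge0$, and slopes $L>0$ and $0\le U\le L$ with $U<1$. For every $\delta>0$ there are a radial grid with two DERs and $\|\mathbf X\|=1$, loads satisfying A2, and $\boldsymbol\phi\in\Phi(L,U)$ such that
$$0<J(\boldsymbol\phi)\le(1-\varrho^2+\delta)\,J_{\rm aff}.$$

The grid has a trunk of reactance $(1-\eta)/2$, followed by two short laterals of reactance $\eta$. Each lateral ends in a DER bus that feeds a load bus. With $\mathbf 1=(1,1)^\top$ and $\mathbf k=(1,-1)^\top$, we have $\mathbf X\mathbf 1=\mathbf 1$ and $\mathbf X\mathbf k=\eta\mathbf k$. Put
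$$p=\frac{B}{A+B},\qquad \beta=\frac1A+\frac1B,\qquad m=pL-(1-p)U=\frac2\beta-1 .$$
For a large $\sigma$, the loads are chosen so that
$$\mathbf v^\star=\sigma\xi_1\mathbf k+\beta\xi_2\mathbf 1,\qquad \mathbf q^\star=-m\sigma\xi_1\mathbf k+(\beta-1)\xi_2\mathbf 1.\tag{5}$$
Both DERs use the same odd, continuous staircase $\phi$ with steps of length $P$. Its slope is $-L$ within distance $pP/2$ of $P\mathbb Z$, and $U$ elsewhere.

The large mode $\xi_1$ forces any good droop line to have slope close to $-m$, and this fixes its response to $\xi_2$. The staircase needs slope $-m$ only on average. Its rounding errors at the two DERs have opposite signs and circulate through the short laterals at almost no cost. Its response to $\xi_2$ is governed by the local slope, which is $U$ with probability about $1-p$.

The next result shows that large gains do not require lines of very different lengths. The *uniform feeder* is a path of $C$ unit reactances starting at the substation. Each of its $C$ buses hosts a DER and feeds a load bus. For $\alpha=0$ and a fixed law of $\boldsymbol\xi$, let $\Gamma(C,\Lambda)$ be the supremum of $J_{\rm aff}/J(\boldsymbol\phi)$ over all loads satisfying A2 and all $\boldsymbol\phi\in\Phi(\Lambda/\|\mathbf X\|,0)$ with $J(\boldsymbol\phi)>0$.

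**Proposition IV.2** *(Largest gain on a uniform feeder):* There is an absolute constant $c>0$ such that, whenever $N=\min\{\Lambda,C\}\ge2$,
$$cN\le\Gamma(C,\Lambda)\le1+\frac N2\quad\text{for sinusoidal loads},$$
$$\frac{cN}{\ln N}\le\Gamma(C,\Lambda)\le1+\frac N2\quad\text{for Gaussian loads}.$$

On this feeder $\sqrt\kappa$ has order $C$. Hence the dependence on $\kappa$ in Proposition III.3 is also optimal, up to a constant.

**Remark IV.3** *(The examples can respect operating limits):* Let $\boldsymbol\xi$ be bounded, and let the limits contain zero in their interior. Multiply the loads by $\nu$ and replace $\phi_n(v)$ by $\nu\phi_n(v/\nu)$. This preserves slopes and multiplies $J(\boldsymbol\phi)$ and $J_{\rm aff}$ by $\nu^2$. For small $\nu$, neither the ORPF solution nor the equilibrium reaches a limit. Clipping the curves at the capacities then changes no equilibrium. For $U=0$, the clipped curves meet conditions C1)–C3) of [4]. •

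**Remark IV.4** *(Least squares does not find these curves):* The training problem of [4], with unlimited data and without pseudo data or limits, minimizes $\mathbb E(q_n^\star-\phi_n(v_n^\star))^2$ over nonincreasing Lipschitz $\phi_n$. Take Gaussian loads with $v_n^\star$ nonconstant. Then $\mathbb E[q_n^\star\mid v_n^\star]$ is affine. If it is nonincreasing, it is the minimizer. Otherwise it has nonpositive covariance with every admissible $\phi_n(v_n^\star)$, and a constant is the minimizer. The trained controller therefore has gap at least $J_{\rm aff}$. By Proposition IV.1, other nonincreasing curves can beat it by an arbitrarily large factor. •

## V. Discussion

The table evaluates the sharp bound for nonincreasing curves.

| Loop gain $\Lambda$ | Context | $\varrho$ | Largest removable share of $J_{\rm aff}$ |
|---|---|---|---|
| $\sqrt2-1$ | non-incremental condition in [4] | 0.17 | 3% |
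| 1 | stability boundary for $\epsilon=1$ | 0.33 | 11% |
| 1.33 | loop gain in the test of [4] | 0.40 | 16% |
| 10 | | 0.83 | 69% |
| 100 | | 0.98 | 96% |

The value 1.33 is inferred from the stepsize bound 0.3691 reported in [4]. The larger improvements observed in that test do not contradict (4). The test uses measured loads, active limits, another metric, and a restricted family of droop benchmarks.

Some assumption on the loads is necessary. Suppose one DER has three equally likely ORPF operating points that lie on an admissible curve but not on a line. That curve has zero gap, while every affine controller has a positive gap. Assumption A2 makes the conditional means affine, so it isolates the benefit that comes from feedback.

Our examples are worst cases. They use strongly correlated loads with a wide dynamic range, and curves with many steps. We do not claim that such gains are typical.

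## VI. Conclusions

Under linearized power flow and A1–A3, the largest fraction of the affine optimality gap that slope-restricted local curves can remove is exactly $\varrho^2$, as a supremum over grids and loads. For nonincreasing curves, nonlinearity is worth little at the slopes that non-incremental control permits. The steep slopes allowed by the incremental rule can make it worth an unbounded factor. It remains open whether large gains occur when the loads at different buses are independent, and whether the logarithm in Proposition IV.2 is necessary.

## Appendix A: Technical Lemmas

**Lemma A.1** *(Sensitivity of the equilibrium):* Let $\boldsymbol\phi\in\Phi(L,U)$. If $\hat{\mathbf v}$ changes by $\mathbf w$, the change $\Delta\mathbf q$ of the equilibrium satisfies:

(i) $\|\Delta\mathbf q\|_{\mathbf X}\le(1+1/B)\|\mathbf w\|_{\mathbf X^{-1}}$;

(ii) $\|\Delta\mathbf q\|_{\mathbf X}^2\le L\|\mathbf w\|^2/4$ if $U=0$.

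*Proof.* We have $\Delta\mathbf v=\mathbf X\Delta\mathbf q+\mathbf w$ and $\Delta\mathbf q=-\mathbf M\Delta\mathbf v$, with $\mathbf M$ diagonal and entries in $[-U,L]$. Thus $(\mathbf X^{-1}+\mathbf M)\Delta\mathbf v=\mathbf X^{-1}\mathbf w$. Since $\mathbf X^{-1}+\mathbf M\succeq B\mathbf X^{-1}$, multiplying by $\Delta\mathbf v^\top$ gives $B\|\Delta\mathbf v\|_{\mathbf X^{-1}}\le\|\mathbf w\|_{\mathbf X^{-1}}$. Now (i) follows from $\|\Delta\mathbf q\|_{\mathbf X}=\|\Delta\mathbf v-\mathbf w\|_{\mathbf X^{-1}}$.

If $U=0$, then $\Delta\mathbf q^\top\Delta\mathbf v\le-\|\Delta\mathbf q\|^2/L$. Hence
$$\|\Delta\mathbf q\|_{\mathbf X}^2\le-\Delta\mathbf q^\top\mathbf w-\|\Delta\mathbf q\|^2/L\le L\|\mathbf w\|^2/4.\qquad∎$$

By (i), $\mathbf q^\sharp$ is a square-integrable function of $\boldsymbol\xi$. For a square-integrable scalar function $a(\boldsymbol\xi)$, write
$$\mathbf a^1=\mathbb E[a\boldsymbol\xi],\qquad \Pi a=\mathbb Ea+\boldsymbol\xi^\top\mathbf a^1,\qquad a^\perp=a-\Pi a .$$
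Thus $\Pi$ is the orthogonal projection onto affine functions. It acts on vectors entrywise.

**Lemma A.2** *(Reflection inequality):* Let $a,b$ be square integrable, with $|b(\boldsymbol\xi)-b(\boldsymbol\xi')|\le|a(\boldsymbol\xi)-a(\boldsymbol\xi')|$ for all $\boldsymbol\xi,\boldsymbol\xi'$. Then there is $\theta\in[-1,1]$ such that
$$\|\mathbf b^1-\theta\mathbf a^1\|^2\le(1-\theta^2)\,\mathbb E(a^\perp)^2.\tag{6}$$

*Proof.* Let $\nu=(\mathbb E(a^\perp)^2)^{1/2}$. For a unit vector $\mathbf u$, put $\boldsymbol\xi'=\boldsymbol\xi-2(\mathbf u^\top\boldsymbol\xi)\mathbf u$. Then
$$a(\boldsymbol\xi)-a(\boldsymbol\xi')=2(\mathbf u^\top\mathbf a^1)(\mathbf u^\top\boldsymbol\xi)+\big[a^\perp(\boldsymbol\xi)-a^\perp(\boldsymbol\xi')\big].$$
The reflection preserves both the law of $\boldsymbol\xi$ and the space of affine functions. So the bracket is orthogonal to the first term, and its second moment is at most $4\nu^2$.

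The same decomposition gives $\mathbb E(b(\boldsymbol\xi)-b(\boldsymbol\xi'))^2\ge4(\mathbf u^\top\mathbf b^1)^2$. By the hypothesis and homogeneity,
$$(\mathbf u^\top\mathbf b^1)^2\le(\mathbf u^\top\mathbf a^1)^2+\nu^2\|\mathbf u\|^2\qquad\text{for all }\mathbf u\in\mathbb R^D.$$
Hence $(\mathbf u^\top\mathbf a^1,\nu\mathbf u)\mapsto\mathbf u^\top\mathbf b^1$ is a well-defined linear functional of norm at most one on a subspace of $\mathbb R^{1+D}$. It is represented by a vector $(\theta,\mathbf w)$ with $\theta^2+\|\mathbf w\|^2\le1$. Then $\mathbf b^1=\theta\mathbf a^1+\nu\mathbf w$, which gives (6). ∎

**Lemma A.3** *(An affine local substitute):* Let $\boldsymbol\phi\in\Phi(L,U)$, $\mathbf r=\mathbf q^\sharp-\Pi\mathbf q^\sharp$, and $s>0$. There is an affine $\bar{\boldsymbol\phi}\in\Phi(L,U)$ whose equilibrium $\Pi\mathbf q^\sharp+\mathbf d$ satisfies
$$\mathbb E\,\mathbf d^\top(\mathbf I+L\mathbf X)(\mathbf I-U\mathbf X)\mathbf d\le\tfrac14\,\mathbb E\big\|\big(s(\mathbf I+L\mathbf X)-s^{-1}(\mathbf I-U\mathbf X)\big)\mathbf r\big\|^2.\tag{7}$$
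Moreover, if $\mathbb E\|\mathbf d\|_{\mathbf W}^2\le K\,\mathbb E\|\mathbf r\|_{\mathbf W}^2$, then $J(\bar{\boldsymbol\phi})\le(1+K)J(\boldsymbol\phi)$.

*Proof.* Define linear forms $\mathsf a(v,q)$ and $\mathsf b(v,q)$ by
$$\mathsf b+\mathsf a=s(q+Lv),\qquad \mathsf b-\mathsf a=s^{-1}(q-Uv).$$
Then $\mathsf b^2-\mathsf a^2=(q+Lv)(q-Uv)$. By (3), this is nonpositive on the difference of any two points of the graph of $\phi_n$. Lemma A.2 therefore applies to $a_n=\mathsf a(v_n^\sharp,q_n^\sharp)$ and $b_n=\mathsf b(v_n^\sharp,q_n^\sharp)$, and gives a number $\theta_n$.

Let the graph of $\bar\phi_n$ be the line
$$\mathsf b(v,q)-\theta_n\mathsf a(v,q)=\mathbb E[b_n-\theta_na_n].\tag{8}$$
Twice the left side equals $(1-\theta_n)s(q+Lv)+(1+\theta_n)s^{-1}(q-Uv)$. The slope of the line is thus a convex combination of $-L$ and $U$, so $\bar{\boldsymbol\phi}\in\Phi(L,U)$.

Write its equilibrium as $\Pi\mathbf q^\sharp+\mathbf d$. Since $\hat{\mathbf v}$ is affine in $\boldsymbol\xi$, (1) shows that the corresponding voltage is $\Pi\mathbf v^\sharp+\mathbf X\mathbf d$, and that $a_n^\perp=\mathsf a((\mathbf X\mathbf r)_n,r_n)$. Put $a_n'=\mathsf a((\mathbf X\mathbf d)_n,d_n)$ and $b_n'=\mathsf b((\mathbf X\mathbf d)_n,d_n)$. Then (8) reads
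$$b_n'=\theta_na_n'-\boldsymbol\xi^\top(\mathbf b_n^1-\theta_n\mathbf a_n^1).$$
By the triangle inequality, (6), and Cauchy–Schwarz,
$$\mathbb E(b_n')^2\le\Big(|\theta_n|\sqrt{\mathbb E(a_n')^2}+\sqrt{1-\theta_n^2}\sqrt{\mathbb E(a_n^\perp)^2}\Big)^2\le\mathbb E(a_n')^2+\mathbb E(a_n^\perp)^2 .$$
Subtracting $\mathbb E(a_n')^2$ and summing over $n$ gives (7).

Finally, $\mathbf q^\star$ is affine, so $J(\boldsymbol\phi)=J_1+J_2$ with $J_1=\mathbb E\|\Pi\mathbf q^\sharp-\mathbf q^\star\|_{\mathbf W}^2$ and $J_2=\mathbb E\|\mathbf r\|_{\mathbf W}^2$. Therefore
$$J(\bar{\boldsymbol\phi})\le\big(\sqrt{J_1}+\sqrt{KJ_2}\big)^2\le(1+K)(J_1+J_2).\qquad∎$$

For Remark III.5, we may assume $J(\boldsymbol\phi)<\infty$. Let $\mathcal V_n$ be the kernel of the linear part of $\mathbf z_n$. Reflections along $\mathbf u\in\mathcal V_n$ leave $\mathbf z_n$ unchanged. Using only these reflections, the proof of Lemma A.2 gives (6) for the component of $\mathbf b_n^1-\theta_n\mathbf a_n^1$ in $\mathcal V_n$. The inner product of $\boldsymbol\xi$ with the other component is an affine function of $\mathbf z_n$. Add it to the right side of (8). The rest of the proof is unchanged.

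**Lemma A.4** *(Realizing ORPF data):* In a radial grid, let each DER bus feed its own leaf load bus. Then every pair $(\mathbf v^\star,\mathbf q^\star)$ that is affine in $\boldsymbol\xi$ is the ORPF solution for some loads satisfying A2.

*Proof.* Let $\mathbf p',\mathbf q'$ be the injections at these leaves, and set all other uncontrolled injections to zero. Then $\mathbf v=\mathbf X(\mathbf q+\mathbf q'+\mu\mathbf p')$. Up to terms independent of $\mathbf q$, the cost is $\|\mathbf q+\mathbf q'\|_{\mathbf X}^2+\alpha\|\mathbf v\|^2$. Its minimizer is characterized by $\mathbf q+\mathbf q'+\alpha\mathbf v=\mathbf 0$. Take $\mathbf q'=-\mathbf q^\star-\alpha\mathbf v^\star$ and $\mu\mathbf p'=(\mathbf X^{-1}+\alpha\mathbf I)\mathbf v^\star$. ∎

**Lemma A.5** *(A large mode fixes the droop slopes):* Fix $\mathbf X$, a number $m$ with $\mathbf I+m\mathbf X$ invertible, and vectors $\mathbf c,\mathbf g,\mathbf h$ with every $c_n\ne0$. Suppose
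$$\mathbf v^\star=\sigma\xi_1\mathbf c+\xi_2\mathbf h,\qquad \mathbf q^\star=-m\sigma\xi_1\mathbf c+\xi_2\mathbf g.\tag{9}$$
The controller $\mathbf q=-m\mathbf v$ has gap $J_0=\|(\mathbf I+m\mathbf X)^{-1}(\mathbf g+m\mathbf h)\|_{\mathbf W}^2$, and $J_{\rm aff}\to J_0$ as $\sigma\to\infty$.

*Proof.* The error $\mathbf e=\mathbf q^\sharp-\mathbf q^\star$ of an affine controller solves
$$\mathbf q^\star+\mathbf e=\mathbf q_0-\mathbf M(\mathbf v^\star+\mathbf X\mathbf e).$$
Taking $\mathbf q_0=\mathbf 0$ and $\mathbf M=m\mathbf I$ gives the gap $J_0$, so $J_{\rm aff}\le J_0$.

For each $\sigma\ge1$, choose an affine controller with gap at most $J_{\rm aff}+1/\sigma$. Let $\mathbf e_1,\mathbf e_2$ be the coefficients of $\xi_1,\xi_2$ in its error. The gap is at least $\|\mathbf e_1\|_{\mathbf W}^2+\|\mathbf e_2\|_{\mathbf W}^2$, so $\mathbf e_1$ stays bounded.

The coefficients of $\xi_1$ give $-m\sigma\mathbf c+\mathbf e_1=-\mathbf M(\sigma\mathbf c+\mathbf X\mathbf e_1)$. Since $\mathbf M$ is diagonal and every $c_n\neq0$, it follows that $\mathbf M\to m\mathbf I$. The coefficients of $\xi_2$ give $\mathbf e_2=-(\mathbf I+\mathbf M\mathbf X)^{-1}(\mathbf g+\mathbf M\mathbf h)$. Hence $\|\mathbf e_2\|_{\mathbf W}^2\to J_0$. ∎

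**Lemma A.6** *(Fejér's averaging lemma):* Let $Z(\boldsymbol\xi)$ be integrable, and let $F$ be bounded, measurable, and periodic with mean $\bar F$. Then $\mathbb E[ZF(\sigma\xi_1)]\to\bar F\,\mathbb EZ$ as $\sigma\to\infty$.

*Proof.* By A2, $\xi_1$ has a density. So the expectation equals $\int g(x)F(\sigma x)\,dx$ for an integrable $g$ with integral $\mathbb EZ$. The limit is immediate when $g$ is the indicator of an interval. The general case follows by linearity and $L^1$ approximation. ∎

## Appendix B: Proofs of Propositions

### Proof of Proposition III.1

Apply Lemma A.3 with $s=1$. The right side of (7) becomes $\frac14(L+U)^2\,\mathbb E\|\mathbf X\mathbf r\|^2$. Diagonalizing $\mathbf X$ gives $\mathbb E\|\mathbf d\|_{\mathbf W}^2\le K\,\mathbb E\|\mathbf r\|_{\mathbf W}^2$ with
$$K=\frac{(L+U)^2}{4}\cdot\max_\lambda\frac{\lambda(1+\alpha\lambda)}{(1+L\lambda)(1-U\lambda)}\cdot\max_\lambda\frac{\lambda}{1+\alpha\lambda},$$
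where $\lambda$ ranges over the eigenvalues of $\mathbf X$. Both fractions increase on $(0,\|\mathbf X\|]$. Hence $K=(A-B)^2/(4AB)$ and $1+K=1/(1-\varrho^2)$. ∎

### Proof of Corollary III.2

Choose $\mathbf v$ such that each $\phi_n$ is differentiable at $v_n$. It is the equilibrium voltage for $\hat{\mathbf v}=\mathbf v-\mathbf X\boldsymbol\phi(\mathbf v)$. The Jacobian of (2) there is $\mathbf I-\epsilon(\mathbf I+\mathbf M\mathbf X)$, with $M_n=-\phi_n'(v_n)$. Its $t$-th power has norm at most $c\bar\varrho^{\,t}$, so its spectral radius is at most $\bar\varrho$.

Each $M_n$ can approach the least Lipschitz constant $L_n$ of $\phi_n$. It can also approach $0$, because $\phi_n$ is bounded. Let $\mathbf L=\operatorname{diag}(L_n)$ and $\Lambda'=\|\mathbf L^{1/2}\mathbf X\mathbf L^{1/2}\|$. The two limits give $\epsilon(1+\Lambda')\le1+\bar\varrho$ and $\epsilon\ge1-\bar\varrho$. Thus $\Lambda'/(2+\Lambda')\le\bar\varrho$.

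Let $\mathbf S=(\mathbf L+\delta\mathbf I)^{1/2}$ and change variables to $\mathbf S\mathbf v$ and $\mathbf S^{-1}\mathbf q$. This replaces $\mathbf X$ by $\mathbf S\mathbf X\mathbf S$, preserves all gaps, and puts the controller in $\Phi(1,0)$. The proof of Proposition III.1 applies to any symmetric positive definite $\mathbf X$. Apply it and let $\delta\downarrow0$. ∎

### Proof of Proposition III.3

Let $x$ be the geometric mean of the extreme eigenvalues of $\mathbf X$. Apply Lemma A.3 with $U=0$ and $s=(1+xL)^{-1/2}$. Since $s^{-1}-s=sxL$, inequality (7) gives
$$L\,\mathbb E\|\mathbf d\|_{\mathbf X}^2\le\frac{L^2}{4(1+xL)}\,\mathbb E\|(\mathbf X-x\mathbf I)\mathbf r\|^2\le\frac{L}{4x}\,\mathbb E\|(\mathbf X-x\mathbf I)\mathbf r\|^2.$$
So we may take
$$K=\max_\lambda\frac{(\lambda-x)^2}{4x\lambda}=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},$$
for which $1+K=(\sqrt\kappa+1)^2/(4\sqrt\kappa)$. ∎

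### Proof of Proposition IV.1

Use the construction of Section IV with $P\ge\max\{2,A\}$ and $\eta=P^{-3}$. Lemma A.4 provides loads that produce (5). By (1),
$$\hat{\mathbf v}=(1+\eta m)\sigma\xi_1\mathbf k+\xi_2\mathbf 1.$$
Put $\omega=\|\mathbf 1\|_{\mathbf W}^2=2(1+\alpha)$, and note that $\|\mathbf k\|_{\mathbf W}^2\le\omega\eta$.

*Affine controllers.* In Lemma A.5 we have $\mathbf g+m\mathbf h=((1+m)\beta-1)\mathbf 1=\mathbf 1$. Hence, for each fixed $P$,
$$\lim_{\sigma\to\infty}J_{\rm aff}=\frac{\omega}{(1+m)^2}=\frac{\omega(A+B)^2}{4A^2B^2}.\tag{10}$$

*Response of the staircase to $\xi_1$.* The function $\phi(v)+mv$ is $P$-periodic and $A$-Lipschitz, and it vanishes at $0$. So its absolute value is at most $AP/2$.

Since $\eta U<1$, there is a unique $s$ with $s-\eta\phi(s)=(1+\eta m)\sigma\xi_1$. Because $\phi$ is odd, $\phi(s)\mathbf k$ is the equilibrium for $\hat{\mathbf v}-\xi_2\mathbf 1$. Put $\zeta=\phi(s)+m\sigma\xi_1$. Then
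$$s-\sigma\xi_1=\eta\zeta,\qquad (1+\eta m)\zeta=\phi(s)+ms .$$
As $1+\eta m\ge1/2$, we obtain $|\zeta|\le AP$ and $|s-\sigma\xi_1|\le1$.

Write $\mathbf q^\sharp-\mathbf q^\star=\zeta\mathbf k+\mathbf e$, where
$$\mathbf e=\mathbf q^\sharp-\phi(s)\mathbf k-(\beta-1)\xi_2\mathbf 1 .$$
The first term satisfies $\|\zeta\mathbf k\|_{\mathbf W}^2\le\omega A^2/P$. By Lemma A.1(i) and $\mathbf W\preceq(1+\alpha)\mathbf X$, the second satisfies $\|\mathbf e\|_{\mathbf W}^2\le K_0\xi_2^2$. Here $K_0$ depends only on $A$, $B$, and $\alpha$.

*Response to $\xi_2$.* Let $G$ be the event that every breakpoint of $\phi$ is farther than $1+|\xi_2|/B$ from $\sigma\xi_1$. On $G$, the curve has constant slope $-\ell=\phi'(\sigma\xi_1)$ within distance $|\xi_2|/B$ of $s$. By oddness, the same holds around $-s$. Substitution in (1) shows that the equilibrium is
$$\mathbf v^\sharp=s\mathbf k+\frac{\xi_2}{1+\ell}\mathbf 1,\qquad \mathbf q^\sharp=\phi(s)\mathbf k-\frac{\ell\,\xi_2}{1+\ell}\mathbf 1 .$$
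Thus $\mathbf e=\big((1+\ell)^{-1}-\beta\big)\xi_2\mathbf 1$ on $G$. This equals $-\xi_2\mathbf 1/B$ when $\ell=L$, and $-\xi_2\mathbf 1/A$ when $\ell=-U$.

Outside $G$, either $|\xi_2|>B\sqrt P$, or $\sigma\xi_1$ is within $1+\sqrt P$ of a breakpoint. There are two breakpoints per period. Lemma A.6 therefore gives
$$\limsup_{\sigma\to\infty}\mathbb E\|\mathbf e\|_{\mathbf W}^2\le\omega\Big(\frac p{B^2}+\frac{1-p}{A^2}\Big)+K_0\Big(\mathbb E\big[\xi_2^2\,1_{\{|\xi_2|>B\sqrt P\}}\big]+\frac{4(1+\sqrt P)}{P}\Big).$$
The first term equals $\omega/(AB)$. The second tends to zero as $P\to\infty$, as does the bound on $\zeta\mathbf k$. Dividing by (10) yields
$$\limsup_{P\to\infty}\ \limsup_{\sigma\to\infty}\ \frac{J(\boldsymbol\phi)}{J_{\rm aff}}\le\frac{4AB}{(A+B)^2}=1-\varrho^2 .$$
Choose $P$, and then $\sigma$, large enough. Positivity of $J(\boldsymbol\phi)$ follows from (4) and (10). ∎

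### Proof of Proposition IV.2

Here $\mathbf y^\top\mathbf X^{-1}\mathbf y=\sum_{n=1}^C(y_n-y_{n-1})^2$, with $y_0=0$. The eigenvalues of $\mathbf X^{-1}$ are
$$\lambda_j=4\sin^2(\vartheta_j/2),\qquad \vartheta_j=\frac{(2j-1)\pi}{2C+1},\qquad j=1,\dots,C,$$
with eigenvectors $(\sin n\vartheta_j)_n$. In particular,
$$\frac4{(2C+1)^2}\le\lambda_1\le\frac4{C^2},\qquad \lambda_{j+1}\le9\lambda_j,\qquad 1\le\lambda_C\le4 .$$

*Upper bound.* Proposition III.1 gives $\Gamma\le1+\Lambda/4$. Since $\sqrt\kappa\le2C+1$, Proposition III.3 gives $\Gamma\le(\sqrt\kappa+3)/4\le1+C/2$.

*Loads for the lower bound.* Lemma A.5 with $m=0$ and $\mathbf g\ne\mathbf 0$ shows that $\Gamma\ge1$. After decreasing $c$, we may therefore assume $N\ge10^5$.

Let $m$ be the largest $\lambda_j$ not exceeding $N\lambda_1/2$. Let $\vartheta$ be the corresponding angle, and put $u_n=\sin n\vartheta$. Then $m\ge N\lambda_1/18$, so
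$$\frac{N}{49C^2}\le m\le\frac{2N}{C^2}\le\frac2C,\qquad 2m\le\frac{\Lambda}{\|\mathbf X\|}.\tag{11}$$

Let $\mathcal S$ be the set of even $n$ with $2\le n<C$. Put $y_n=2n/(2+m)$ on $\mathcal S$ and $y_n=n$ elsewhere, and let $\mathbf z=\mathbf X^{-1}\mathbf y$. For $n\in\mathcal S$ we have $z_n=2y_n-2n=-my_n$. Since $0\le n-y_n\le1$ for all $n$,
$$\|\mathbf z\|_{\mathbf X}^2=\sum_n(y_n-y_{n-1})^2\le4C.$$

By Lemma A.4, choose loads that produce (9) with $\mathbf g=\mathbf 0$ and
$$(c_n,h_n)=(y_n,\ y_nu_n)\ \text{ for } n\in\mathcal S,\qquad (c_n,h_n)=(H,0)\ \text{ for } n\notin\mathcal S .$$
The constant $H$ is fixed below, independently of $\sigma$.

*Affine controllers.* By (11), $\sqrt m\le\vartheta\le\pi/4$, so $\sin2\vartheta\ge\vartheta\ge\sqrt N/(7C)$. At least $C/4-2$ elements of $\mathcal S$ satisfy $n\ge C/2$. Summing a geometric series shows that the sum of $\cos2n\vartheta$ over them is at most $1/\sin2\vartheta$. Thus
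$$\sum_{n\in\mathcal S,\ n\ge C/2}u_n^2\ \ge\ \frac C8-1-\frac{7C}{2\sqrt N}\ \ge\ \frac C{10}.$$
These elements have $y_n\ge C/4$, so $\mathbf u^\top\mathbf h\ge C^2/40$. In $J_0$, keep only the component along $\mathbf u$, on which $\mathbf X$ acts as $1/m$. Lemma A.5 gives
$$\lim_{\sigma\to\infty}J_{\rm aff}\ge\frac m4\cdot\frac{(\mathbf u^\top\mathbf h)^2}{\|\mathbf u\|^2}\ge\frac{NC}{49\cdot6400}.\tag{12}$$

*Nonlinear curves.* Let $T=\sqrt2$ for sinusoidal loads and $T=\sqrt{2\ln N}$ for Gaussian loads. Then $\mathbb E(|\xi_2|-T)_+^2$ is zero in the first case and at most $e^{-T^2/2}=1/N$ in the second. We use two auxiliary functions.

- The staircase $\chi$ equals $4Tk$ on $[4Tk-T,\,4Tk+T]$ for $k\in\mathbb Z$, and has slope $2$ in between. It is continuous and onto, and $|\chi(x)-x|\le T$.
- The sawtooth $\tau$ is Lipschitz and $4T$-periodic, with $|\tau|\le2T$. It satisfies $a+\tau(a)\in4T\mathbb Z$ outside a periodic set $\mathcal B$ of density $1/(N(1+T)^2)$. It is obtained from the rounding error by interpolating linearly across its jumps.

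For $n\in\mathcal S$, put $\phi_n(v)=-my_n\chi(v/y_n)$. For $n\notin\mathcal S$, define $\phi_n$ by
$$\phi_n\big(Ha+y_n\tau(a)\big)=-mHa+z_n\tau(a),\qquad a\in\mathbb R .$$
For large $H$, the argument is an increasing bijection of $a$. The slope $(-mH+z_n\tau')/(H+y_n\tau')$ then lies in $[-2m,0]$. Fix such an $H$. Then $\boldsymbol\phi\in\Phi(2m,0)$, which is admissible by (11).

*Their gap.* Put $a=\sigma\xi_1$ and $b=a+\tau(a)$. Consider the injection $\mathbf q^\circ=\mathbf q^\star+\tau(a)\mathbf z$, whose voltage is $\mathbf v^\circ=\mathbf v^\star+\tau(a)\mathbf y$. For $n\notin\mathcal S$, we have $q_n^\circ=\phi_n(v_n^\circ)$ by construction. For $n\in\mathcal S$,
$$q_n^\circ=-my_nb,\qquad v_n^\circ=y_n(b+u_n\xi_2).$$
By the properties of $\chi$, there is $w_n$ with $q_n^\circ=\phi_n(v_n^\circ+w_n)$ and $|w_n|\le y_n\Omega$, where
$$\Omega=(|\xi_2|-T)_+\ \text{ if } a\notin\mathcal B,\qquad \Omega=|\xi_2|+T\ \text{ if } a\in\mathcal B .$$

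Set $w_n=0$ outside $\mathcal S$. Then $\mathbf q^\circ$ is the equilibrium for $\hat{\mathbf v}+\mathbf w$. Lemma A.1(ii) and (11) give
$$\|\mathbf q^\sharp-\mathbf q^\circ\|_{\mathbf X}^2\le\tfrac m2\,C^3\Omega^2\le NC\,\Omega^2 .$$
By Lemma A.6, $\limsup_{\sigma\to\infty}\mathbb E\Omega^2\le2/N$. Also $\|\mathbf q^\circ-\mathbf q^\star\|_{\mathbf X}^2\le16T^2C$. Therefore
$$\limsup_{\sigma\to\infty}J(\boldsymbol\phi)\le(32T^2+4)\,C .$$
For large $\sigma$, $J(\boldsymbol\phi)>0$ by (4) and (12). Comparing the last bound with (12) proves both lower bounds. ∎
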